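# Segmenting temporal networks in time sublinear in the number of segments

Claude

*Autonomous unpublished manuscript*

**Abstract** Recurring activity in a temporal network can be described by cutting the timeline into $k$ segments and matching each segment to one of $h$ summary graphs. We study how fast the segments can be found when the summaries are given and segment lengths are unconstrained. For a network with $\ell$ time-stamped edges, Kostakis, Tatti and Gionis gave a $(1+\epsilon)$-approximation that runs in $\tilde O(k^3h\epsilon^{-2}\ell)$ time, and known range-update techniques solve the problem exactly in $\tilde O(kh\ell)$ time. We go below the linear dependence on $k$. Our randomized algorithm returns exactly $k$ segments, gives a $(1+\epsilon)$-approximation with high probability, and runs in $\tilde O(h^2\epsilon^{-5}\ell\min\{k^{0.715},(k\ell)^{0.278}\})$ time. For fixed $h$ and $\epsilon$ this is $O(\ell^{1.556})$ for every $k$. In contrast, under a standard hypothesis on cycle detection, no exact algorithm is polynomially faster than $\ell^2$, even for $h=1$. We also remove the dependence on $k$ entirely in two cases: when $h=1$, and when the number of segments may deviate from $k$ by a factor of $1+\epsilon$.

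**Keywords** Temporal networks · Segmentation · Dynamic programming · Approximation algorithms · Fine-grained complexity

## 1 Introduction

Many interaction networks keep returning to a few patterns of activity. A basketball team rotates among a handful of lineups, and a communication network alternates between working hours and quiet hours. As the recording grows longer, the number of patterns may stay small, but the number of switches between them grows with the data.

Kostakis et al. (2017) model such data with $k$ time segments and $h$ summary graphs. A segment is charged for every edge on which it disagrees with its closest summary. Their iterative method alternates between choosing the summaries and choosing the segments. Their main algorithmic result (Proposition 9) concerns the second step: given the summaries, a $(1+\epsilon)$-approximate segmentation can be found in $O(k^3h\epsilon^{-2}\ell\log n\log^2(\ell k))$ time, where $\ell$ is the number of time-stamped edges and $n$ is the number of time points.

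In this paper we study the dependence on $k$. The proper baseline today is $\tilde O(kh\ell)$, which can be reached exactly, for example with the method of Chen (2026). This is still quadratic when $k$ is proportional to $\ell$. To do better we must avoid most entries of the dynamic-programming table. The difficulty is that the solution must have exactly $k$ segments, while neither merging nor splitting segments is safe in general.

Our contributions are as follows. As in the result of Kostakis et al., the summaries are given and segment lengths are unconstrained.

- Our main result (Proposition 7) is a randomized $(1+\epsilon)$-approximation with exactly $k$ segments and running time
$$\tilde O\Big(h^2\epsilon^{-5}\,\ell\,\min\big\{k^{\frac{2\omega-2}{2\omega-1}},\ (k\ell)^{\frac{\omega-1}{2\omega}}\big\}\Big),$$
where $\omega>2$ is any achievable exponent for matrix multiplication. The two exponents can be brought arbitrarily close to $5/7$ and $5/18$. With schoolbook matrix multiplication they are $4/5$ and $1/3$. For fixed $h$ and $\epsilon$, either choice beats the baseline by a power of $k$.
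- We show that approximation is necessary for such a speed-up, even for $h=1$, assuming a standard hypothesis on detecting directed cycles (Proposition 1).
- We give deterministic $(1+\epsilon)$-approximations that take $\tilde O(\ell)$ time for every $k$, when $h$ and $\epsilon$ are fixed. One works for any $h$ and may miss the number of segments by a factor of $1+\epsilon$ (Proposition 3). The other returns exactly $k$ segments when $h=1$ (Proposition 4).

Section 2 defines the problem and Sect. 3 discusses earlier work. Section 4 develops the basic tools and the quasi-linear algorithms. Section 5 proves the main result, and Sect. 6 concludes.

## 2 Preliminaries and problem definition

### 2.1 Notation

A temporal network $H$ consists of $\ell$ edges with time stamps in $\{1,\dots,n\}$. The same edge may occur many times. A *summary* is a set of edges. We assume that $\ell\ge2$, that $n\le\ell$, and that each summary has at most $\ell$ edges. Otherwise, $\ell$ should be read as the largest of these quantities. The notation $\tilde O$ hides factors polylogarithmic in $\ell$.

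We call the integers $0,\dots,n$ *cuts*. For cuts $j<i$, the *segment* $(j,i]$ consists of the time points $j+1,\dots,i$. We write $E(j,i)$ for the set of edges occurring in it, and set $E(j,j)=\emptyset$. For a summary $C$ let
$$\mathrm{in}_C(j,i)=|C\setminus E(j,i)|,\qquad \mathrm{out}_C(j,i)=|E(j,i)\setminus C|.$$
Extending a segment cannot increase the first quantity or decrease the second. Given a set $\mathcal C$ of summaries, the cost of a segment is
$$w(j,i)=\min_{C\in\mathcal C}\big(\mathrm{in}_C(j,i)+\mathrm{out}_C(j,i)\big).$$

A *$t$-segmentation from $u$ to $v$* is a partition of $(u,v]$ into $t$ non-empty segments. Its *penalty* is the sum of their costs. We denote the least such penalty by $o(u,v,t)$, which is $\infty$ if there is no such segmentation. In particular, $o(u,u,0)=0$.

For an interval of cuts $I=[\alpha,\beta]$, let $\ell_I$ be the number of its cuts plus the number of time-stamped edges in $(\alpha,\beta]$.

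### 2.2 Problem definition

**Problem 1** Given a temporal network $H$, a set $\mathcal C$ of $h$ summaries, and an integer $1\le k\le n$, find a $k$-segmentation from $0$ to $n$ with the least penalty, $\mathrm{OPT}=o(0,n,k)$.

Kostakis et al. also allow an upper bound $R$ on segment lengths, which they omit when presenting their approximation algorithm. We omit it too, and return to it at the end of Sect. 5.

### 2.3 Limits of exact algorithms

The *cycle hypothesis*, usually called the $k$-Cycle hypothesis (Ancona et al. 2019), states that for every $\delta>0$ there is a constant $q$ such that no randomized algorithm detects a $q$-cycle in a directed graph with $m$ arcs in $O(m^{2-\delta})$ time.

**Proposition 1** *Under the cycle hypothesis, there is no $\delta>0$ for which Problem 1 can be solved exactly in $O(\ell^{2-\delta})$ time, or in $O(\ell k^{1-\delta})$ time. This holds even for $h=1$.*

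The proof is in the Appendix.

We therefore turn to approximation. Let $0<\epsilon\le1$. We may assume that $\epsilon\ge1/\ell$, since otherwise the exact algorithm of Sect. 4.1 meets all our time bounds. Throughout the paper,
$$L=20\lceil\log_2\ell\rceil,\qquad \eta=\frac{\epsilon}{8L^2},\qquad\text{so that}\qquad(1+\eta)^{2L^2}\le e^{\epsilon/4}\le1+\frac\epsilon2. \tag{1}$$

Let $\Gamma$ be the integer grid given by $\gamma_0=0$ and $\gamma_{s+1}=\lfloor(1+\eta)\gamma_s\rfloor+1$. For an integer $c\ge0$, let $\mathrm{up}(c)$ be the least grid value that is at least $c$. Then $c\le\mathrm{up}(c)\le(1+\eta)c$. We set $\mathrm{up}(\infty)=\infty$. Every finite number that we round is polynomial in $\ell$, so we only use $\tilde O(1/\epsilon)$ grid values.

## 3 Related work

*Segmenting temporal networks* Problem 1 is due to Kostakis et al. (2017), who build on the recurrent segmentation of Gionis and Mannila (2003). We take from Kostakis et al. both the split of the cost into $\mathrm{in}$ and $\mathrm{out}$ and the grid $\Gamma$. Later work considers other costs, based on dense subgraphs (Rozenshtein et al. 2018) or block models (Wickrama Arachchi and Tatti 2022).

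*Fast segmentation* The dynamic program of Bellman (1961) has fast approximate versions when the cost of a segment grows with the segment (Guha et al. 2006; Tatti 2018). Our cost lacks this property.

The closest recent result is by Chen (2026, Corollary 3.8). It finds an optimal partition into exactly $k$ blocks in $O(k(n+r)\log^3n)$ time, when the cost is a Monge array plus $r$ weighted rectangles. For one summary our cost is a sum of $O(\ell)$ rectangles. Applying Chen's sweep to each summary in each layer therefore solves Problem 1 in $\tilde O(kh\ell)$ time. For costs that count distinct elements, a similar speed-up with segment trees is folklore. We know of no earlier algorithm for Problem 1, exact or $(1+\epsilon)$-approximate, that improves on $k\ell$ by a polynomial factor.

*Shortest paths* Problem 1 asks for a shortest path with exactly $k$ arcs in an implicit graph. See Vassilevska Williams et al. (2024) for such problems in explicit graphs. We borrow several tools from the study of shortest paths:

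- Thorup (2004) stores the earliest and latest connections of a vertex to a separating path. Our labels follow this idea.
- Lemma 3 is a special case of the offline incremental method of McCauley et al. (2025) and Górkiewicz and Karczmarz (2025).
- Hitting long paths with random vertices goes back to Ullman and Yannakakis (1991), and Zwick (2002) uses it on several scales.
- The bucketing in Lemma 5 follows Matoušek (1991), and the cost scaling in Sect. 5.4 follows Hassin (1992).
- The first half of our hardness proof adapts a reduction of Potechin and Shallit (2018).

What is new is that the segments crossing a given cut can be approximated by a few monotone families (Lemma 2), and the way we combine these families with the tools above while keeping the number of segments exact.

## 4 Algorithms

### 4.1 An exact algorithm

We will need the segment-tree method in the form of a graph with non-negative weights. We obtain it by path copying (Driscoll et al. 1989).

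**Lemma 1** *Let $I$ be an interval of cuts. In $\tilde O(h\ell_I)$ time we can build a directed acyclic graph with non-negative integer weights, and with an entry node and an exit node for each cut of $I$, such that the distance from entry $j$ to exit $i$ is $w(j,i)$ if $j<i$, and $\infty$ otherwise.*

*Proof* It is enough to handle one summary $C$, as the $h$ graphs can share their entries and exits. Let $I=[\alpha,\beta]$.

Consider an edge $e$ that occurs in $(\alpha,\beta]$ at times $\tau_1<\dots<\tau_r$. Put $\tau_0=\alpha$ and $\tau_{r+1}=\beta+1$, and create the ranges $[\tau_{s-1},\tau_s)$ for $s=1,\dots,r+1$. If $j$ is in the $s$th range and $j<i\le\beta$, then $e\in E(j,i)$ exactly when $\tau_s\le i$. Call this range *active at step $i$* if $e\notin C$ and $\tau_s\le i$, or if $e\in C$ and $\tau_s>i$. Then $\mathrm{in}_C(j,i)+\mathrm{out}_C(j,i)$ equals $\mathrm{in}_C(\alpha,\beta)$ plus the number of ranges that contain $j$ and are active at step $i$. There are $O(\ell_I)$ ranges, and each changes its status at most once.

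Take a balanced binary tree whose leaves are the cuts of $I$, and decompose each range into $O(\log\ell)$ subtrees. Each tree node counts the active ranges whose decomposition uses it. For $i=\alpha+1,\dots,\beta$, update the counters, *open* the leaf $i-1$, and make a new copy of each changed node and of its ancestors. Including the initial tree, this makes $O(\ell_I\log\ell)$ copies.

A copy of an internal node receives arcs from the current copies of its children. A copy of an open leaf $j$ receives an arc from entry $j$. Every arc into a copy has the counter of that copy as its weight. After step $i$, we join the current root to exit $i$ with an arc of weight $\mathrm{in}_C(\alpha,\beta)$.

For $j<i$ there is exactly one path from entry $j$ to exit $i$, and it adds up the counters above leaf $j$ at step $i$. For $j\ge i$ there is no path. □

Take $t$ copies of this graph and identify the exits of each copy with the entries of the next. We call the result the *$t$-stack* of $I$. It has a node $(j,s)$ for each $j\in I$ and $0\le s\le t$, and for $s\le s'$ the distance from $(u,s)$ to $(v,s')$ is $o(u,v,s'-s)$. A shortest-path computation now gives the known baseline.

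**Proposition 2** *An optimal $t$-segmentation from $u$ to $v$ can be found in $\tilde O(th\ell_{[u,v]})$ time.*

### 4.2 Gates

Fix a balanced binary tree over the cuts $0,\dots,n$, and identify each node with its interval of cuts. The height is at most $L$, and the values $\ell_I$ on one level sum to $O(\ell)$.

Let $I=[\alpha,\beta]$ have children $[\alpha,x]$ and $[x+1,\beta]$. A segment $(j,i]$ *crosses* $I$ if $\alpha\le j\le x<i\le\beta$. A segmentation from a cut of the left child to a cut of the right child has exactly one such segment.

For a summary $C$ and each $\gamma\in\Gamma$, the least $a\in[\alpha,x]$ with $\mathrm{out}_C(a,x)\le\gamma$ is called a *left end*. The largest $b\in[x,\beta]$ with $\mathrm{out}_C(x,b)\le\gamma$ is called a *right end*.

A *gate* $Q$ of $I$ consists of a summary $C$, a left end $a_Q$ and a right end $b_Q>x$ for that summary, and a value $\gamma_Q\in\Gamma$. For $a_Q\le j\le x$ define
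$$\mathrm{price}(Q)=\mathrm{out}_C(a_Q,b_Q)+\gamma_Q,\qquad \mathrm{next}_Q(j)=\min\{i\in(x,\beta]:\mathrm{in}_C(j,i)\le\gamma_Q\},$$
where $\min\emptyset=\infty$. The gate *admits* a crossing segment $(j,i]$ if $a_Q\le j$ and $\mathrm{next}_Q(j)\le i\le b_Q$.

The function $\mathrm{next}_Q$ is non-decreasing. Thus, within a gate, it never hurts to start a segment earlier or to end it later.

Each tree node has $\tilde O(h/\epsilon)$ ends and $\tilde O(h/\epsilon^3)$ gates. The ends and prices are found by scanning $I$. For each $C$ and $\gamma_Q$, the function $\mathrm{next}_Q$ is found with a sliding window. Over the whole tree this takes $\tilde O(h\ell/\epsilon^3)$ time.

**Lemma 2** *If $Q$ admits $(j,i]$, then $w(j,i)\le\mathrm{price}(Q)$. Conversely, every segment $(j,i]$ that crosses $I$ is admitted by a gate of $I$ whose price is at most $(1+\eta)^2w(j,i)$.*

*Proof* An admitted segment has $\mathrm{in}_C(j,i)\le\gamma_Q$ and $\mathrm{out}_C(j,i)\le\mathrm{out}_C(a_Q,b_Q)$, which gives the first claim.

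For the second, let $C$ attain $w(j,i)$. Let $a$ be the left end for the value $\mathrm{up}(\mathrm{out}_C(j,x))$, let $b$ be the right end for the value $\mathrm{up}(\mathrm{out}_C(x,i))$, and let $\gamma=\mathrm{up}(\mathrm{in}_C(j,i))$. Then $a\le j$ and $i\le b$, and the resulting gate admits $(j,i]$.

An edge of $E(a,b)\setminus E(j,i)$ lies in $E(a,x)\setminus E(j,x)$ or in $E(x,b)\setminus E(x,i)$. Hence
$$\mathrm{out}_C(a,b)\le\mathrm{out}_C(j,i)+\eta\,\mathrm{out}_C(j,x)+\eta\,\mathrm{out}_C(x,i)\le(1+2\eta)\,\mathrm{out}_C(j,i).$$
Adding $\gamma\le(1+\eta)\,\mathrm{in}_C(j,i)$ proves the claim. □

### 4.3 Two quasi-linear algorithms

Gates alone are enough if the number of segments may be rounded.

**Proposition 3** *In deterministic $\tilde O(h^2\epsilon^{-8}\ell)$ time we can find a $k'$-segmentation from $0$ to $n$ with $k/(1+\epsilon)\le k'\le(1+\epsilon)k$ and penalty at most $(1+\epsilon)\mathrm{OPT}$.*

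*Proof* The *thresholds* of a tree node $I$ are $n$ and the left ends of the gates of its proper ancestors. There are $\tilde O(h/\epsilon)$ of them. Let $y$ be the height of $I$.

We keep a cell $(I,u,a,c,\tau)$ for each $u\in I$, threshold $a$, and $c,\tau\in\Gamma$. A cell is either empty or holds a segmentation from $u$ to some cut of $I$ that is at least $a$. This segmentation has penalty at most $c$, and its number of segments $t$ satisfies $t\le\tau\le(1+\eta)^yt$. Of all segmentations offered to a cell, it keeps one that ends earliest.

A leaf $\{u\}$ holds the empty segmentation in its cells with $a\le u$ and $c=\tau=0$. Let $I$ have children $I_1$ and $I_2$. Each cell of $I$ is first offered the content of the corresponding cell of the child containing $u$. If $u\in I_1$, we also do the following for each gate $Q$ of $I$ and all $c_1,\tau_1,c_2,\tau_2\in\Gamma$.

1. Take the segmentation in $(I_1,u,a_Q,c_1,\tau_1)$, if there is one. Let $j'$ be its end.
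2. With a range-minimum query, find the best segmentation, if there is one, in the cells $(I_2,i',a,c_2,\tau_2)$ with $\mathrm{next}_Q(j')\le i'\le b_Q$.
3. Join the two with the segment $(j',i']$, and offer the result to the cell
$$\big(I,\ u,\ a,\ \mathrm{up}(c_1+\mathrm{price}(Q)+c_2),\ \mathrm{up}(\tau_1+1+\tau_2)\big).$$

By Lemma 2, the offer meets the conditions of the cell. We store segmentations by pointers. Each cut takes part in $\tilde O(h\epsilon^{-1}\cdot h\epsilon^{-3}\cdot\epsilon^{-4})$ combinations per level, which gives the running time.

We claim that the following holds for every $t$-segmentation from $u\in I$ to $v\in I$ with penalty $P$, and for every threshold $a\le v$. Some cell $(I,u,a,c,\tau)$ with $c\le(1+\eta)^{y+2}P$ and $t\le\tau\le(1+\eta)^yt$ holds a segmentation that ends no later than $v$.

We use induction on $y$. The claim is clear for leaves, and it is inherited if $u$ and $v$ lie in the same child. Otherwise, let $(j,i]$ be the crossing segment and let $Q$ be its gate from Lemma 2. Apply the claim to the part before $j$ with threshold $a_Q$, and to the part after $i$ with threshold $a$. For the values $c_1,\tau_1,c_2,\tau_2$ so obtained, step 1 finds $j'\le j$. Therefore $i$ is in the range of step 2, and step 3 makes the required offer.

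Finally, among the non-empty root cells with $u=0$, $a=n$ and $k\le\tau\le(1+\epsilon)k$, we return the content of one with the least $c$. The claim and Eq. (1) give the guarantee. □

With a single summary, surplus segments can be merged away, and we can meet $k$ exactly.

**Proposition 4** *If $h=1$, a $k$-segmentation with penalty at most $(1+\epsilon)\mathrm{OPT}$ can be found in deterministic $\tilde O(\epsilon^{-6}\ell)$ time.*

*Proof* We modify the previous algorithm. A stored segmentation may now contain *void* segments, which are not counted and pay only their $\mathrm{out}$ cost. We drop the coordinate $\tau$, which saves a factor of $\epsilon^{-2}$. One segmentation is better than another if it has more counted segments, or equally many and an earlier end.

In steps 2 and 3 we make a second offer. It uses the range $x<i'\le b_Q$, where $x$ is the last cut of $I_1$, and it makes the joining segment void. This segment pays at most $\mathrm{out}_C(a_Q,b_Q)\le\mathrm{price}(Q)$, so the offer is valid.

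The claim now reads as follows. For every ordinary segmentation from $u$ to $v\ge a$ within $I$, with penalty $P$, some cell $(I,u,a,c)$ with $c\le(1+\eta)^{y+2}P$ holds a segmentation that is at least as good. In the induction step, compare the stored left part with the true left part. If they have the same count, then $j'\le j$ and the first offer is good enough. Otherwise the stored part has at least one extra segment. This makes up for the void segment, so the second offer is good enough.

Among the root cells with $u=0$, $a=n$ and at least $k$ counted segments, take one with the least $c$. Then $c\le(1+\epsilon)\mathrm{OPT}$. When two adjacent segments are merged, the new $\mathrm{in}$ cost is at most either of the old ones, and the new $\mathrm{out}$ cost is at most the sum of the old ones. So, without raising the penalty, we can absorb the void segments into counted neighbors and then merge until exactly $k$ segments remain. □

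## 5 Speeding up the general case

We now keep the number of segments exact for any $h$. We first compute labels that describe all segmentations with at most about $g$ segments. We then sample a $1/g$ fraction of the cuts and run a dynamic program on the sample, processing about $N$ sampled cuts at a time with matrix products.

Fix $\omega\in(2,3]$ such that $N\times N$ matrices of $O(\log\ell)$-bit integers can be multiplied in $\tilde O(N^\omega)$ time. Every $\omega>9/4$ has this property. The bound is due to OpenAI (2026), and Pass (2026) gives a Strassen-style recursive algorithm for integer matrices. Let $N=2^\rho$ be the least power of two with
$$N\ge\min\big\{k^{2/(2\omega-1)},\ (k\ell)^{1/(2\omega)}\big\},\qquad\text{and let}\qquad g=\lceil N^{\omega-1}\rceil,\quad D=Lg. \tag{2}$$
These choices give $\rho<L$, $N\le g=O(k)$, $Ng=O(\ell)$, and $N^\omega g\le Ng^2$.

### 5.1 Labels for short segmentations

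The next lemma is known (see Sect. 3). We prove it in the form that we need.

**Lemma 3** *Consider a directed acyclic graph with $\mu$ nodes and arcs, non-negative integer weights, and finite distances polynomial in $\ell$. Let $s_1,\dots,s_r$ be nodes, with $r\le\ell+1$. In $\tilde O(\mu/\epsilon)$ time we can compute for every node $v$ a list of pairs $(c,p)$, at most one for each $c\in\Gamma$, such that:*

1. *if $(c,p)$ is listed, then some $s_{p'}$ with $p'\le p$ has distance at most $c$ to $v$;*
2. *if $s_p$ has finite distance $d$ to $v$, then some listed pair $(c,p')$ has $p'\le p$ and $c\le(1+\eta)^Ld$.*

*Proof* Let $d_p(v)$ be the distance from $\{s_1,\dots,s_p\}$ to $v$. It is non-increasing in $p$. We construct estimates $e_p(v)\in\Gamma\cup\{\infty\}$, also non-increasing in $p$, with $d_p\le e_p\le(1+\eta)^Ld_p$. It then suffices to list each finite value of the estimate together with the least $p$ that attains it.

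Set $e_p=\mathrm{up}(d_p)$ for $p\in\{1,r\}$, and start a recursion on $[1,r]$ at depth $1$. In a call $[p_1,p_2]$ at depth $y$, the estimates at both ends are within a factor of $(1+\eta)^y$. A node is *live* if these two estimates differ. Every other node keeps their common value for all $p\in[p_1,p_2]$. This is accurate, because
$$d_p\le d_{p_1}\le e_{p_1}=e_{p_2}\le(1+\eta)^yd_{p_2}\le(1+\eta)^yd_p.$$

If $p_2-p_1\ge2$, let $p$ be the midpoint. Evaluate the shortest-path recurrence for the sources $s_1,\dots,s_p$ at the live nodes, in topological order, using the stored value at each predecessor that is not live. By induction along this order, the results lie between $d_p$ and $(1+\eta)^yd_p$. Round each result up and clip it to $[e_{p_2}(v),e_{p_1}(v)]$. This defines $e_p$, preserves monotonicity, and gives $d_p\le e_p\le(1+\eta)^{y+1}d_p$.

Recurse on both halves, depth first. We pass on only the live nodes, and write the value of a node to a global array when it stops being live. The changes of the estimates are read off in the calls with $p_2=p_1+1$.

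The depth is less than $L$. By monotonicity, a node is live in $\tilde O(1/\epsilon)$ calls at each depth, and each such call scans its incoming arcs once. This proves the time bound. □

Let $Q$ be a gate of a tree node $I$ whose left child ends at $x$. We give each cut of $I$ a set of triples $(t,c,p)$, whose entries we call the *count*, the *cost* and the *key*.

For the left child, apply Lemma 3 to the reversed $D$-stack of $I$ with the sources $(a_Q,D),(a_Q+1,D),\dots,(x,D)$, naming each source by its cut. For each pair $(c,j)$ listed at a node $(u,D-t)$ with $u\le x$ and $\mathrm{next}_Q(j)\le b_Q$, put
$$\big(t+1,\ \mathrm{up}(c+\mathrm{price}(Q)),\ \mathrm{next}_Q(j)\big)$$
into the *forward label* $F_Q(u)$. For each count and cost, keep only the least key.

For the right child, apply Lemma 3 to the $D$-stack of $I$ with the sources $(b_Q,0),(b_Q-1,0),\dots,(x+1,0)$. For each pair $(c,i)$ listed at a node $(v,t)$, put $(t,c,i)$ into the *backward label* $B_Q(v)$.

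Triples $(t,c,p)\in F_Q(u)$ and $(t',c',p')\in B_Q(v)$ *match* if $p\le p'$.

**Lemma 4** *All labels can be computed in $\tilde O(h^2\epsilon^{-4}\ell g)$ time. Matching triples satisfy $o(u,v,t+t')\le c+c'$. Conversely, suppose that there is an $s$-segmentation from $u$ to $v$ with $1\le s\le D$ and penalty $P$. Then some gate $Q$ of the lowest common ancestor of $u$ and $v$ has matching triples in $F_Q(u)$ and $B_Q(v)$ with $t+t'=s$ and $c+c'\le(1+\eta)^{L+1}P$.*

*Proof* Each application of Lemma 3 depends on only one end of the gate. A tree node therefore needs $\tilde O(h/\epsilon)$ applications, each taking $\tilde O(h\ell_Ig/\epsilon)$ time. Writing its labels takes $\tilde O(h\ell_Ig/\epsilon^4)$ time. Summing over the tree gives the time bound.

Suppose that two triples match. By Lemma 3(1) and the monotonicity of $\mathrm{next}_Q$, there is a cut $j\in[a_Q,x]$ with $\mathrm{next}_Q(j)\le p$ and $o(u,j,t-1)+\mathrm{price}(Q)\le c$. There is also a cut $i\in[p',b_Q]$ with $o(i,v,t')\le c'$. Since $p\le p'$, the gate admits $(j,i]$, and Lemma 2 gives $o(u,v,t+t')\le c+c'$.

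For the converse, let $(j,i]$ be the segment that crosses the lowest common ancestor, and let $Q$ be its gate from Lemma 2. Apply Lemma 3(2) to the parts before $j$ and after $i$. We get a forward triple with key at most $\mathrm{next}_Q(j)\le i$ and a backward triple with key at least $i$. They match, and their counts sum to $s$. Each of the three parts is overestimated by a factor of at most $(1+\eta)^L$, and one more rounding is applied. □

### 5.2 Three batched operations

Let $[N]=\{1,\dots,N\}$. A *table* is a subset of $[N]\times[N]\times\{0,\dots,g\}$. A *keyed list* is a set of at most $Ng$ triples $(r,t,p)$, where $r\in[N]$, $0\le t\le g$, and $p$ is a key. The next lemma holds for all positive $N$ and $g$ that are polynomial in $\ell$, not only for those in Eq. (2).

**Lemma 5** *Let $A,B$ be tables and let $X,Y$ be keyed lists.*

1. *(Compose) The set $\{(r,s,t+t'):(r,u,t)\in A,\ (u,s,t')\in B\}$ can be computed in $\tilde O(N^\omega g)$ time.*
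2. *(Match) The set $\{(r,s,t+t'):(r,t,p)\in X,\ (s,t',p')\in Y,\ p\le p'\}$ can be computed in $\tilde O(N^\omega g+Ng^2)$ time.*
3. *(Minimize) The values $\min\{p:(r,u,t)\in A,\ (u,t',p)\in Y,\ t+t'=\tau\}$, for all $r$ and $\tau$, can be computed with witnesses in $\tilde O(N^\omega g+Ng^2)$ time.*

*Proof* (1) Encode a table as a matrix of polynomials in a variable $\xi$, where the triple $(r,u,t)$ contributes $\xi^t$ to entry $(r,u)$. We need the non-zero coefficients of the product of two such matrices. Work modulo a prime of size $\Theta(Ng)$ that exceeds $2N(g+1)$, so that no non-zero coefficient vanishes. Evaluate at $2g+1$ points, multiply the matrices at each point, and interpolate. Fast evaluation and interpolation take $\tilde O(g)$ time per entry.

For (2) and (3), sort $Y$ by key and divide it into at most $N$ consecutive buckets of at most $g$ triples. Let $B'$ be the table that contains $(b,s,t')$ whenever bucket $b$ contains a triple $(s,t',\cdot)$.

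(2) The triples of $Y$ with key at least $p$ form a suffix of the sorted list, which consists of part of one bucket and all later buckets. For each $(r,t,p)\in X$, handle the partial bucket directly, and put $(r,b,t)$ into a table $A'$ for each later bucket $b$. This takes $\tilde O(Ng(g+N))$ time. Composing $A'$ with $B'$ gives the remaining matches.

(3) Compose $A$ with the transpose of $B'$. For each of the $O(Ng)$ pairs $(r,\tau)$, the result shows which buckets contain a usable triple. The minimum is in the first such bucket. We scan it in $O(g)$ time, checking each triple against $A$. □

### 5.3 Portals and links

Divide the cuts into *blocks* of $Ng$ consecutive cuts, where the last block may be shorter. There are $O(\ell/(Ng))$ blocks.

The cuts $0$ and $n$ are *portals*, and every other cut becomes a portal independently with probability $1/g$. All portals are $0$-portals. For $r<\rho$, each $r$-portal is also made an $(r+1)$-portal, independently with probability $1/2$.

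For the analysis, fix an optimal $k$-segmentation $S^*$ and call its cuts *marked*. Marked $r$-portals are *successive* if they are consecutive in the sorted list of all marked $r$-portals.

**Lemma 6** *With probability at least $1-1/\ell$, the following hold for all $r\le\rho$.*

- (E1) *Each block contains at most $LN/2^r$ $r$-portals.*
- (E2) *There are at most $L\lceil k/g\rceil$ marked portals.*
- (E3) *Two successive marked $r$-portals have at most $2^rD$ segments of $S^*$ between them.*
- (E4) *If $r<\rho$, then any $L$ successive marked $r$-portals include an $(r+1)$-portal.*

*Proof* We use the Chernoff bound $\Pr[Z\ge y]\le2^{-y}$, which holds for a sum $Z$ of independent indicators when $y\ge6\,\mathbb E Z$. The counts in (E1) and (E2) have means at most $3N/2^r$ and $3\lceil k/g\rceil$. So each exceeds its bound with probability at most $2^{-L}$.

A fixed run of $2^rLg$ marked cuts contains no $r$-portal with probability at most $e^{-L}$. Given the $r$-portals, a fixed run of $L$ marked $r$-portals contains no $(r+1)$-portal with probability $2^{-L}$.

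We have considered at most $8\ell L$ events, and $8\ell L2^{-L}\le1/\ell$. □

The algorithm checks (E1), and returns an arbitrary $k$-segmentation if it fails. From now on we assume (E1).

A *link* is a tuple $(u,v,t,c)$ with $c\in\Gamma$ and $o(u,v,t)\le c$. Links $(u,v,t,c)$ and $(v,v',t',c')$ *compose* into the link $(u,v',t+t',\mathrm{up}(c+c'))$. For each block we build sets $A_0,\dots,A_\rho$, where the links of $A_r$ join $r$-portals of the block and have counts at most $2^rD$.

The set $A_0$ contains the *trivial* link $(u,u,0,0)$ for each portal $u$ of the block. It also contains $(u,v,t+t',\mathrm{up}(c+c'))$ for all matching triples of portals $u<v$ of the block with $t+t'\le D$.

To obtain $A_{r+1}$, start from $A_r$ and compose with $A_r$ a total of $L-1$ times, discarding counts above $2^{r+1}D$. Then keep the links that join two $(r+1)$-portals.

**Lemma 7** *Given the labels, the links of a block can be computed in $\tilde O(h\epsilon^{-5}Ng^2)$ time. Assume (E3) and (E4), and let $u<v$ be successive marked $r$-portals in the same block. If the part of $S^*$ between them has $t$ segments and penalty $P$, then $A_r$ contains a link $(u,v,t,c)$ with $c\le(1+\epsilon/2)P$.*

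*Proof* Consider a tree node that contains $N_I\ge2$ portals of the block. We need one Match operation for each of its gates and each pair of costs, that is, $\tilde O(h\epsilon^{-5})$ operations. Each takes $\tilde O(N_I^\omega g+N_Ig^2)$ time. By (E1), the numbers $N_I$ on one level sum to at most $LN$. Since $N^\omega g\le Ng^2$, the set $A_0$ is computed within the bound.

Building $A_{r+1}$ takes $\tilde O(\epsilon^{-2})$ Compose operations. Each takes time $\tilde O((N/2^r)^\omega2^rg)\subseteq\tilde O(N^\omega g)$.

For the second claim, we show by induction that there is such a link with $c\le(1+\eta)^{(r+1)L+2}P$. For $r=0$ this follows from (E3) and Lemma 4. By (E4), the marked $r$-portals divide the stretch between two successive marked $(r+1)$-portals into at most $L$ parts. Compose the links of these parts, padding with trivial links. This adds fewer than $L$ roundings, and by (E3) none of the counts is discarded. Since $(r+1)L+2\le2L^2$, Eq. (1) finishes the proof. □

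### 5.4 Approximation algorithm

Rounding the total cost to $\Gamma$ after every block would lose too much accuracy. We round it to multiples of a fixed unit instead. Given a guess $U$ for the optimal penalty, define
$$K=\min\Big\{L\Big\lceil\frac kg\Big\rceil,\ \Big\lceil\frac{n+1}{Ng}\Big\rceil\Big\},\qquad\Delta=\frac{\eta U}K,\qquad M=\Big\lceil\frac{2K}\eta\Big\rceil.$$
Under (E2), at most $K$ blocks contain a marked portal.

A *state* $(v,t,z)$ consists of a portal $v$ and integers $0\le t\le k$ and $0\le z\le M$. It records that $o(0,v,t)\le z\Delta$.

Information passes between blocks through arrays of keys, $T_Q[t,z]$. A gate *enters* a block if its tree node contains both the first cut of the block and the preceding cut. A gate *leaves* a block if its tree node contains both the last cut of the block and the following cut. There are $\tilde O(h/\epsilon^3)$ such gates per block, and only these gates have arrays.

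**Algorithm 1:** The dynamic program for one guess $U$. Any update with a count above $k$ or a level $z$ above $M$ is ignored.

```
set every entry of every array T_Q to ∞; create the state (0, 0, 0);
foreach block, from left to right do
    // Enter
    foreach entering gate Q, portal v of the block, (t', c, p) in B_Q(v) do
        foreach (t, z) with T_Q[t, z] ≤ p do
            create the state (v, t + t', z + ⌈c/Δ⌉);
    // Extend
    foreach r = 0, 1, ..., ρ, ρ−1, ..., 0 do
        repeat L times
            foreach state (u, t, z) present at the start of this round
                    and link (u, v, t', c) in A_r do
                create the state (v, t + t', z + ⌈c/Δ⌉);
    // Leave
    foreach leaving gate Q, state (u, t, z) of the block, (t', c, p) in F_Q(u) do
        lower T_Q[t + t', z + ⌈c/Δ⌉] to p, if p is smaller;
```

The pseudo-code specifies what is computed. Its inner loops are carried out in batches, as the next proof shows.

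**Proposition 5** *Given the labels and links, Algorithm 1 can be run in $\tilde O(h\epsilon^{-5}\ell g)$ time.*

*Proof* Represent a pair $(t,z)$ by its *row* $(\lfloor t/g\rfloor,z)$ and the remainder $t\bmod g$. Since $g=O(k)$ and $Ng=O(\ell)$, the number of rows is
$$(\lfloor k/g\rfloor+1)(M+1)=\tilde O\Big(\frac1\epsilon\min\Big\{\frac{k^2}{g^2},\ \frac{k\ell}{Ng^2}\Big\}\Big).$$
By Eq. (2), either $Ng^2\ge N^{2\omega-1}\ge k^2$ or $N^2g^2\ge N^{2\omega}\ge k\ell$. In both cases there are $\tilde O(N/\epsilon)$ rows.

The states of a block are now triples (row, portal, remainder). The finite entries of an array $T_Q$ are triples (row, remainder, key), with at most $g$ triples in each row. We treat each cost $c\in\Gamma$ separately. Then $z$ is shifted by a fixed amount, and we apply this shift, and any carry of the remainder, after each batched operation.

For Enter and Leave, split the rows into $\tilde O(1/\epsilon)$ groups of at most $N$ rows. For one gate and one cost, the labels of the portals of the block contain $\tilde O(Ng)$ triples, with counts $\tilde O(g)$. So for each gate, cost and group, Enter is one Match operation and Leave is one Minimize operation, both with parameters $\tilde O(N)$ and $\tilde O(g)$. This takes $\tilde O(h\epsilon^{-5}Ng^2)$ time per block.

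For a round of Extend with $A_r$, split the rows into $\tilde O(2^r/\epsilon)$ groups of at most $N/2^r$ rows. Only states at $r$-portals take part. Each group and cost needs one Compose operation. Since $\omega\ge2$, the round takes time
$$\tilde O\big(\epsilon^{-2}\,2^r\,(N/2^r)^\omega\,2^rg\big)\subseteq\tilde O(\epsilon^{-2}N^\omega g).$$

Summing over the $O(\ell/(Ng))$ blocks proves the bound. □

Next we bound the error.

**Proposition 6** *Every state $(v,t,z)$ created by Algorithm 1 satisfies $o(0,v,t)\le z\Delta$. Assume (E1)–(E4), and assume that either $\mathrm{OPT}=0$ or $\mathrm{OPT}\le U\le2\,\mathrm{OPT}$. Then the algorithm creates a state $(n,k,z)$ with $z\Delta\le(1+\epsilon)\mathrm{OPT}$.*

*Proof* Apart from $(0,0,0)$, each state extends an earlier state, either by a link or, through an array $T_Q$, by two matching triples. Counts are added exactly and costs are rounded up. The first claim follows by induction and Lemma 4.

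For the second claim we follow $S^*$ through the blocks that contain marked portals. Consider one such block, and let $r^*$ be the largest $r$ for which it has a marked $r$-portal. Let $f_r$ and $l_r$ be its first and last marked $r$-portals. We visit
$$f_0\le f_1\le\dots\le f_{r^*}\le l_{r^*}\le\dots\le l_1\le l_0.$$

For $r<r^*$, (E4) shows that at most $L$ steps between successive marked $r$-portals lead from $f_r$ to $f_{r+1}$, and likewise from $l_{r+1}$ to $l_r$. The block has at most $L$ marked $r^*$-portals, by (E4) if $r^*<\rho$ and by (E1) if $r^*=\rho$. Lemma 7 provides a link for every step, and Extend applies the sets $A_r$ in the required order. So it leads from $f_0$ to $l_0$ with at most $(2\rho+1)L$ links.

Now let $u<v$ be successive marked portals in different blocks. By (E3) and Lemma 4, the part of $S^*$ between them is represented by matching triples for a gate $Q$ of their lowest common ancestor. This tree node contains $[u,v]$, so $Q$ leaves the block of $u$ and enters the block of $v$. Leave lowers the relevant entry of $T_Q$ to at most the forward key. Entries never increase, so Enter later creates the state at $v$.

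The counts along this route sum to $k$. The costs of the links and triples used sum to at most $(1+\epsilon/2)\mathrm{OPT}$. If $\mathrm{OPT}=0$, all of them are zero, and so $z=0$. Otherwise, at most $((2\rho+1)L+2)K\le2L^2K$ costs are rounded to multiples of $\Delta$. Hence
$$z\Delta\le\Big(1+\frac\epsilon2\Big)\mathrm{OPT}+2L^2\eta U=\Big(1+\frac\epsilon2\Big)\mathrm{OPT}+\frac{\epsilon U}4\le(1+\epsilon)\mathrm{OPT}.$$
This is at most $2U\le M\Delta$, so no update on the route is ignored. □

Combining the pieces gives our main result.

**Proposition 7** *For every $0<\epsilon\le1$, there is a randomized algorithm for Problem 1 that always returns a segmentation with exactly $k$ segments and runs in time*
$$\tilde O\Big(h^2\epsilon^{-5}\,\ell\,\min\big\{k^{\frac{2\omega-2}{2\omega-1}},\ (k\ell)^{\frac{\omega-1}{2\omega}}\big\}\Big).$$
*With probability at least $1-1/\ell$, the penalty is at most $(1+\epsilon)\mathrm{OPT}$.*

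*Proof* Compute the labels, portals and links. Run Algorithm 1 for each power of two $U$ with $1\le U\le4\ell^2$. Since $\mathrm{OPT}\le2\ell^2$, one of these guesses meets the condition of Proposition 6. Over all runs, choose a state $(n,k,z)$ with the least value of $z\Delta$. If there is none, return any $k$-segmentation. By Lemmas 4 and 7 and Proposition 5, this takes $\tilde O(h^2\epsilon^{-5}\ell g)$ time, which is the stated bound by Eq. (2).

It remains to recover the segments. We keep all intermediate sets, as well as the witnesses of the entries of $T_Q$, and trace the chosen state backwards. The trace has $\tilde O(1)$ steps per block. In each step we find a predecessor by trying all links into the current portal, or all triples in its backward labels. This takes $\tilde O(h\epsilon^{-4}Ng)$ time.

Next we undo the compositions until all links on the trace belong to $A_0$. To undo one composition used for $A_{r+1}$, we try the $\tilde O(N/2^r)$ middle portals, the $\tilde O(2^rg)$ ways to split the count, and the $\tilde O(\epsilon^{-2})$ pairs of costs. We drop trivial links. Every other link moves to a later portal, and compositions are nested at most $L^2$ deep. So we undo $\tilde O(N)$ compositions per block, in $\tilde O(\epsilon^{-2}N^2g)$ time. Since $N\le g$, this is within the bound.

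We now have portals $0=u_0<\dots<u_m=n$ and counts $t_s\le2D+1$ such that
$$\sum_{s=1}^mt_s=k\qquad\text{and}\qquad\sum_{s=1}^mo(u_{s-1},u_s,t_s)\le z\Delta.$$
We solve each piece exactly with Proposition 2, in $\tilde O(h\ell g)$ time in total, and concatenate the results. Lemma 6 and Proposition 6 give the guarantee. □

With $\omega=2.2501$, the running time is $\tilde O(h^2\epsilon^{-5}\ell\min\{k^{0.715},(k\ell)^{0.278}\})$. For fixed $h$ and $\epsilon$, it is $O(\ell^{1.556})$ for every $k$.

*Bounded segment lengths* Suppose that segments may have length at most $R$, where $kR\ge n$. Lemma 1 and Proposition 2 enforce this bound exactly if we close the leaf $i-R-1$ at step $i$.

Proposition 7 extends with a slack in the length. Use these bounded graphs for the labels. For each $\gamma\in\Gamma$, add $x-\gamma$ as a left end and $x+\gamma$ as a right end, whenever they lie in $I$. Discard the gates with $b_Q-a_Q>(1+\eta)R$. In the proof of Lemma 2, replace $a$ by $\max\{a,x-\mathrm{up}(x-j)\}$ and $b$ by $\min\{b,x+\mathrm{up}(i-x)\}$. This does not raise the price, and the gate is kept whenever $i-j\le R$. Finally, recover the segments with the length bound $(1+\eta)R$.

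The same proofs then give, in the same time and with the same probability, exactly $k$ segments of length at most $(1+\epsilon)R$, whose penalty is at most $1+\epsilon$ times the optimum under the bound $R$.

## 6 Concluding remarks

We studied the segmentation of a temporal network with given summaries. For fixed $h$ and $\epsilon$, we reduced the factor depending on $k$ in the running time to $k^{0.715}$. This factor was $k^3$ in the algorithm of Kostakis et al., and is $k$ for the known exact methods. Under the cycle hypothesis, exact algorithms cannot achieve such a reduction. For one summary, or with a flexible number of segments, the factor disappears.

Our results are asymptotic, and we have not evaluated the algorithms experimentally. Proposition 7 improves on the exact method only when $k$ is large compared with $h$, $1/\epsilon$ and $\log\ell$.

Two questions remain open. The first is whether quasi-linear time is possible with exactly $k$ segments when $h\ge2$. The second is whether the slack in the length bound can be removed.

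## Appendix: Proof of hardness

*Proof of Proposition 1* Fix $q\ge3$, and let $G$ be a directed graph with $m$ arcs and no isolated vertices. We reduce the detection of a $q$-cycle in $G$ to Problem 1 in two steps.

Step (i): *From cycles to paths of a given length.* Color the vertices uniformly at random with $0,\dots,q-1$, and keep only the arcs that increase the color by one modulo $q$ (Alon et al. 1995). A fixed $q$-cycle survives with probability at least $q^{-q}$. We may assume that every color is used, since otherwise no cycle survives.

Let $v_1,\dots,v_r$ be the vertices of color $0$. Split each $v_s$ into a vertex $x_s$ that takes its outgoing arcs and a vertex $y_s$ that takes its incoming arcs. Following Potechin and Shallit (2018), add the paths $x_1\to\dots\to x_r$ and $y_1\to\dots\to y_r$. The resulting graph is acyclic.

A path from $x_1$ to $y_r$ that leaves the first added path at $x_s$ and joins the second at $y_{s'}$ has $(s-1)+q+(r-s')$ arcs. Let $k=r+q-1$. The path has exactly $k$ arcs if and only if $s=s'$. So a path with $k$ arcs from $x_1$ to $y_r$ exists if and only if a $q$-cycle survived.

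Number the vertices $0,\dots,n$ in topological order, with $x_1=0$ and $y_r=n$. Then $k\le n=O(m)$.

Step (ii): *From paths to segmentations.* For $\sigma\le\tau$, let $J_{\sigma,\tau}(j,i)$ be $1$ if $j<\sigma$ and $\tau\le i$, and $0$ otherwise. For an arc $(a,b)$, the indicator of $(j,i)=(a,b)$ is
$$J_{a+1,b}-J_{a,b}-J_{a+1,b+1}+J_{a,b+1}.$$
Terms with $\sigma=0$ or $\tau=n+1$ are identically zero, and we drop them. For every remaining term $\pm J_{\sigma,\tau}$ of every arc, create a new edge that occurs exactly at the times $\sigma$ and $\tau$. The single summary consists of the edges created for the negative terms.

Consider any $k$-segmentation, and let $\bar J$ be the sum of $J_{\sigma,\tau}$ over its segments. The edge of this term appears in $2-\bar J$ segments, also when $\sigma=\tau$. It therefore adds $2-\bar J$ to the penalty if the term is positive, and $k-2+\bar J$ if the term is negative. With $m_+$ positive and $m_-$ negative terms, the penalty equals
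$$2m_++(k-2)m_--\big|\{\text{segments }(j,i]\text{ such that }(j,i)\text{ is an arc}\}\big|.$$
Hence $\mathrm{OPT}=2m_++(k-2)m_--k$ if and only if there is a path with exactly $k$ arcs from $0$ to $n$.

The instance has size $O(m)$ and is built in linear time. A constant number of independent colorings gives success probability $2/3$. So an exact algorithm with running time $O(\ell^{2-\delta})$, where we may take $\delta<1$, would detect $q$-cycles in $O(m^{2-\delta})$ time for every fixed $q$. Since $k\le\ell$, the same holds for the running time $O(\ell k^{1-\delta})$. □
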